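\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\R{{\mathbb R}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof for the Lipschitz-free Projected Subgradient Method without Monotone Step-sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the weak ergodic convergence theorem of Xia, Zhang and Zhu for the projected subgradient method, with the same constant and the full range of parameters. One telescoping sum with fixed coefficients handles both kinds of weights in the theorem. Monotonicity of the step-sizes is never used, so the same bound holds for Nesterov's normalized step-size.
\end{abstract}

\section{Introduction}

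Consider the problem of finding
\[
x^*\in\argmin_{x\in\mathcal X}f(x),
\]
where $f$ is convex and $\mathcal X\subset\R^n$ is compact and convex, with all its points within Euclidean distance $R>0$ of $x^*$. From $x_1\in\mathcal X$, the projected subgradient method (PSG) generates
\[
x_{s+1}=\argmin_{x\in\mathcal X}\|x-(x_s-\eta_sg_s)\|,\qquad g_s\in\partial f(x_s),\qquad s=1,\dots,t.
\]

If a bound $L$ on the norms of all subgradients is known, one can use the classic step-size
\begin{equation}\label{classic}
\eta_s=\frac{R}{L\sqrt s}.
\end{equation}
The average of $x_1,\dots,x_t$ then has error at most $3RL/(2\sqrt t)$, which is the optimal order \cite{ZZX}. The Nesterov step-size \cite{Nes}
\begin{equation}\label{nesterov}
\eta_s=\frac{R}{\|g_s\|\sqrt s}
\end{equation}
does not involve $L$, but its usual ergodic guarantee loses a factor $\log t$. Xia, Zhang and Zhu \cite{XZZ} removed this factor by building a running maximum into the rule:\footnote{As in \cite{XZZ}, the run is assumed to be well defined: $g_1,\dots,g_t$ exist and the denominators of the chosen rule are nonzero. A zero subgradient certifies optimality, and the method can stop there.}
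\begin{equation}\label{family}
\eta_s=\frac{R}{G_s s^{\frac a2}},\qquad G_s=\max_{1\leqslant j\leqslant s}\|g_j\|j^{\frac{1-a}{2}},\qquad a\in[0,1].
\end{equation}
Their main result \cite[Theorem 2]{XZZ} bounds the error of a one-parameter family of weighted (``weak ergodic'') averages in terms of $\max_{s\leqslant t}\|g_s\|$, with no Lipschitz assumption on $f$.

The proof in \cite{XZZ} multiplies the usual recursion for $\|x_s-x^*\|^2$ by $w_s/\eta_s$, where $w_s$ is the averaging weight. This multiplier depends on the trajectory. It is shown to be nondecreasing, and summation by parts gives
\begin{equation}\label{old}
\sum_{s=1}^t w_s\bigl(f(x_s)-f(x^*)\bigr)\leqslant\frac{R^2w_t}{2\eta_t}+\sum_{s=1}^t\frac{w_s\eta_s}{2}\|g_s\|^2.
\end{equation}
Two separate calculations, one for each kind of weight, then eliminate $G_s$ and $\|g_s\|$. The later proofs for mirror descent \cite[Theorem 1]{YA} and for the subgradient gliding method \cite[Theorems 3.1 and 3.2]{glide} follow the same plan. Monotonicity matters for this plan: Yuan and Alkousa \cite{YA} observed that its failure invalidates an analysis of \eqref{nesterov} in \cite{ASAA}, and they switched to \eqref{family} to repair it.

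The purpose of this note is to show that \eqref{old}, the monotonicity check and the two calculations can all be dropped. We multiply the recursion by the fixed number $s^{(k+1)/2}$, where $k$ is the parameter of the average. The weights enter only in the last line, by a termwise comparison. That comparison is valid because $f(x_s)\geqslant f(x^*)$, a fact the earlier proofs leave unused. Section 2 contains the proof and credits its ingredients. Section 3 gives a run to which the proof applies although \eqref{old} is false.

\section{A Range of Step-sizes}

We begin with the plain average, which will follow from Theorem \ref{main} below.

\begin{theorem}\label{plain}
With the step-size \eqref{family} for any $a\in[0,1]$, or with the step-size \eqref{nesterov}, the iterates of PSG obey
\[
f\left(\frac1t\sum_{s=1}^t x_s\right)-f(x^*)\leqslant\frac{3R}{2\sqrt t}\max_{1\leqslant s\leqslant t}\|g_s\|.
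\]
\end{theorem}

All that we need from the step-sizes is that, for some number $L>0$,
\begin{equation}\label{range}
\eta_s\|g_s\|\leqslant\frac{R}{\sqrt s}\leqslant\eta_sL,\qquad s=1,\dots,t.
\end{equation}

\begin{remark}
Condition \eqref{range} is not a Lipschitz assumption. The number $L$ may be chosen after the run, and the method need not know it.
\end{remark}

For the family \eqref{family}, the next statement is exactly \cite[Theorem 2]{XZZ}.

\begin{theorem}\label{main}
Let $k\geqslant-1$, and set
\[
w_s=\begin{cases}\eta_s^{-k},&-1\leqslant k\leqslant0,\\ s^{\frac k2},&k>0,\end{cases}
\qquad\qquad
\bar x_t=\frac{\sum_{s=1}^tw_sx_s}{\sum_{s=1}^tw_s}.
\]
The step-sizes \eqref{family} and \eqref{nesterov} satisfy \eqref{range} with $L=\max_{1\leqslant s\leqslant t}\|g_s\|$, and whenever \eqref{range} holds,
\begin{equation}\label{bound}
f(\bar x_t)-f(x^*)\leqslant\frac{t^{\frac{k+1}2}+\sum_{s=1}^ts^{\frac{k-1}2}}{2\sum_{s=1}^ts^{\frac k2}}\,RL.
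\end{equation}
\end{theorem}

\begin{proof}
The first claim is immediate for \eqref{nesterov}. For \eqref{family} it reads $\|g_s\|s^{\frac{1-a}2}\leqslant G_s\leqslant Ls^{\frac{1-a}2}$, which holds by the definition of $G_s$ since $a\leqslant1$.

Now assume \eqref{range}, and write
\[
\delta_s=f(x_s)-f(x^*)\geqslant0,\qquad
\rho_s=\frac{\eta_sL\sqrt s}{R}\geqslant1,\qquad
u_s=1-\frac{\|x_s-x^*\|^2}{R^2}\in[0,1].
\]
Projection onto $\mathcal X$ does not increase the distance to $x^*$. Together with $g_s^T(x_s-x^*)\geqslant\delta_s$ and $\eta_s\|g_s\|\leqslant R/\sqrt s$, this gives
\begin{equation}\label{step}
\|x_{s+1}-x^*\|^2\leqslant\|x_s-x^*-\eta_sg_s\|^2\leqslant\|x_s-x^*\|^2-2\eta_s\delta_s+\frac{R^2}{s}.
\end{equation}
Put $c_0=0$ and $c_s=s^{\frac{k+1}2}$ for $s\geqslant1$, so that $c_s\geqslant c_{s-1}$. Multiplying \eqref{step} by $c_s/R^2$, we get
\[
\frac{2}{RL}\,s^{\frac k2}\rho_s\delta_s\leqslant c_s(u_{s+1}-u_s)+s^{\frac{k-1}2}\leqslant c_su_{s+1}-c_{s-1}u_s+s^{\frac{k-1}2}.
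\]
The differences on the right telescope to $c_tu_{t+1}\leqslant c_t$, so
\begin{equation}\label{sum}
\sum_{s=1}^ts^{\frac k2}\rho_s\delta_s\leqslant\frac{RL}{2}\left(t^{\frac{k+1}2}+\sum_{s=1}^ts^{\frac{k-1}2}\right).
\end{equation}
Finally, $w_s=(R/L)^\theta s^{\frac k2}\rho_s^\theta$ with $\theta=\max\{-k,0\}\in[0,1]$. By convexity of $f$, and then by $1\leqslant\rho_s^\theta\leqslant\rho_s$ and $\delta_s\geqslant0$,
\begin{equation}\label{compare}
f(\bar x_t)-f(x^*)\leqslant\frac{\sum_{s=1}^ts^{\frac k2}\rho_s^\theta\delta_s}{\sum_{s=1}^ts^{\frac k2}\rho_s^\theta}\leqslant\frac{\sum_{s=1}^ts^{\frac k2}\rho_s\delta_s}{\sum_{s=1}^ts^{\frac k2}}.
\end{equation}
Inserting \eqref{sum} yields \eqref{bound}.
\end{proof}

\begin{remark}
Theorem \ref{plain} is the case $k=0$, because $\sum_{s=1}^ts^{-1/2}\leqslant2\sqrt t$. For each fixed $k>-1$, the right side of \eqref{bound} is $\mathcal O(RL/\sqrt t)$. Thus the Nesterov step-size has the two guarantees that \cite[Table 1]{XZZ} lists as missing for it: the optimal ergodic rate, and a bound free of the Lipschitz assumption. The running maximum in \eqref{family} is needed for neither.
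\end{remark}

\begin{remark}
Several ingredients are old. Recursion \eqref{step} is textbook material, and so is the estimate $\eta_s\geqslant R/(L\sqrt s)$ for normalized steps \cite{Beck,Nes}. The telescoping is a potential-function form of the bounded-domain summation used in \cite{Zin,NL,ZZX}. For the step-size \eqref{nesterov} and $k=0$, inequality \eqref{sum} follows from Zinkevich's regret argument \cite{Zin} applied to the vectors $g_s/\|g_s\|$. Levy \cite{Levy} and Orabona \cite{Ora} use regret bounds for normalized gradients in this way, with averaging weights that depend on the gradient norms. What we add is to choose the multiplier independently of the trajectory and to recover all the weights of \cite{XZZ} afterwards through \eqref{compare}. We are not aware of an earlier proof of \eqref{bound} along these lines.
\end{remark}

Table \ref{comparison} sets the two arguments side by side. Both use the one-step recursion, the two bounds on $G_s$ and Jensen's inequality.

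\begin{table}[ht]
\centering
\caption{Two routes to the bound \eqref{bound}}\label{comparison}
\medskip
\begin{tabular}{@{}lcc@{}}
\toprule
 & Proofs in \cite{XZZ,YA,glide} & Proof above\\
\midrule
Multiplier of the recursion & $w_s/\eta_s$ & $s^{(k+1)/2}$\\
Monotonicity of $w_s/\eta_s$ & required & not used\\
$G_t$ and $\|g_s\|$ in the summed upper bound & present & absent\\
Work after summation & two chains of estimates & one comparison\\
Range of $k$ covered for \eqref{nesterov} & $k=-1$ & $k\geqslant-1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Example}

The following two-step run shows that the proof above avoids \eqref{old} and does not merely rederive it.

\begin{example}
Take $f(x)=\max\{x,-x/10\}$ on $\mathcal X=[-1,1]$, with $x^*=0$ and $R=1$. From $x_1=3/4$, the step-size \eqref{nesterov} produces
\[
g_1=1,\qquad\eta_1=1,\qquad x_2=-\tfrac14,\qquad g_2=-\tfrac1{10},\qquad\eta_2=5\sqrt2.
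\]
Let $t=2$ and $k=0$, so that $w_1=w_2=1$. The left side of \eqref{old} is $3/4+1/40=0.775$, and its right side is $1/2+3\sqrt2/40<0.61$. Hence \eqref{old} fails. On the other hand, \eqref{range} holds with $L=1$, so Theorem \ref{main} applies.
\end{example}

\section*{Conclusion}

The weak ergodic theorem of Xia, Zhang and Zhu follows from the two-sided bound \eqref{range}, one telescoping sum and the nonnegativity of the optimality gaps. The argument keeps the original constant for all $a\in[0,1]$ and $k\geqslant-1$. It covers every step-size rule satisfying \eqref{range}, monotone or not, including the classic rule \eqref{classic} and the Nesterov rule \eqref{nesterov}.

\begin{thebibliography}{99}

\bibitem{ASAA} Alkousa, M., Stonyakin, F., Abdo, A., Alcheikh, M.: Optimal convergence rate for mirror descent methods with special time-varying step sizes rules. In: MOTOR 2024, Communications in Computer and Information Science, vol.~2239. Springer (2024)

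\bibitem{Beck} Beck, A.: First-Order Methods in Optimization. SIAM (2017)

\bibitem{Levy} Levy, K.Y.: Online to offline conversions, universality and adaptive minibatch sizes. In: Advances in Neural Information Processing Systems 30 (2017)

\bibitem{NL} Nedi\'c, A., Lee, S.: On stochastic subgradient mirror-descent algorithm with weighted averaging. SIAM Journal on Optimization 24(1), 84--107 (2014)

\bibitem{Nes} Nesterov, Y.: Lectures on Convex Optimization. Springer (2018)

\bibitem{Ora} Orabona, F.: Normalized gradients for all. arXiv:2308.05621 (2023)

\bibitem{XZZ} Xia, Y., Zhang, Y., Zhu, Z.: Lipschitz-free projected subgradient method with time-varying step-size. arXiv:2410.22336 (2024)

\bibitem{YA} Yuan, B., Alkousa, M.S.: Lipschitz-free mirror descent methods for non-smooth optimization problems. arXiv:2506.01681 (2025)

\bibitem{ZZX} Zhu, Z., Zhang, Y., Xia, Y.: Convergence rate of projected subgradient method with time-varying step-sizes. Optimization Letters 19(5), 1027--1031 (2025)

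\bibitem{glide} Zhu, Z., Zhang, Y., Xia, Y.: Subgradient gliding method for nonsmooth convex optimization. arXiv:2602.14139 (2026)

\bibitem{Zin} Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: Proceedings of the 20th International Conference on Machine Learning, pp.~928--936 (2003)

\end{thebibliography}

\end{document}
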